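# RSAM Is Bayes Optimal: Manifold Sharpness Characterizes Optimal Learning in Spiked Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness of the loss landscape is a widely used guide to generalization, and Riemannian Sharpness-Aware Minimization (RSAM) carries this idea to parameters constrained to a manifold. The generalization bound behind RSAM does not say whether sharpness helps or which radius to use. We answer both questions exactly for spiked mixed tensor models, a standard family of nonconvex problems in which a point of a curved $d$-dimensional manifold is learned from $n\asymp d$ noisy observations. At an explicit radius, a learner asymptotically attains the smallest possible test loss **if and only if** it asymptotically minimizes the RSAM objective. When the model mixes two or more degrees, every learner that returns a stationary point of the training loss is strictly worse. So is sharpness-aware minimization with ambient or tangent perturbations of any radius. The proofs solve the nonconvex–nonconcave min–max problem at a fixed radius, without a small-radius expansion.

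## 1 Introduction

A nonconvex training loss offers many parameters that fit the data, and they generalize differently. Sharpness-Aware Minimization (SAM; Foret et al., 2021) chooses among them by minimizing the worst training loss in a neighborhood. The method is successful, but it is not clear how good an estimator this objective defines.

The question is especially natural when the parameters lie on a manifold of dimension $d$ inside a space of dimension $k\gg d$. Truong et al. (2023) proposed RSAM, which takes the neighborhood on the manifold. They bound the test loss by the RSAM objective, plus a term of order $\sqrt{d/n}$, plus a curvature error of order $\rho^2$. A covering argument gives a bound of the same order for the plain training loss. Such a bound therefore cannot separate RSAM from empirical risk minimization (ERM), and it cannot select the radius $\rho$.

We replace the bound by an exact analysis in a family of models whose landscapes are spherical spin glasses with a planted signal. Our contributions are as follows:

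- At an explicit radius $\rho_*$, minimizing the RSAM objective is necessary and sufficient for Bayes-optimal test loss, with no loss in constants (Theorem 1). This holds for every polynomial model in the family, at all but countably many sample ratios above the learning threshold.
- In mixed models, ERM, ambient SAM, tangent SAM and every rule for choosing among local minima are strictly suboptimal (Theorem 2). The gain comes from the curvature of the neighborhood, which the earlier bound treats as an error.
- For quadratic models, and for all mixed models when $n/d$ is large, we compute the test loss as a function of the radius (Theorem 3). RSAM can need fewer samples than ERM by an arbitrarily large factor.

## 2 Related Works

### 2.1 Sharpness-aware minimization

Wen et al. (2023a) identify the Hessian quantities that sharpness penalties select as $\rho\to0$. Wen et al. (2023b) show that the flattest minimizers need not generalize. Advantages of SAM over gradient descent are known for diagonal linear networks (Andriushchenko & Flammarion, 2022), linear and kernel regression (Behdin & Mazumder, 2023), and two-layer convolutional networks (Chen et al., 2023).

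Two works are closest in spirit. Möllenhoff & Khan (2023) derive SAM as a relaxation of a Bayesian objective. Baldassi et al. (2020) use replica calculations to relate wide minima to optimal linear classification. To our knowledge, worst-case sharpness has not previously been shown to characterize the Bayes-optimal learners of a nonconvex high-dimensional problem.

### 2.2 Learning on manifolds

Riemannian versions of SAM are due to Truong et al. (2023) and Yun & Yang (2023). Our model is the spiked mixed tensor model on the sphere. Formulas for the Bayes risk of such models are known (Lesieur et al., 2017; Sarao Mannelli et al., 2020), and we reprove the version we need. For a single degree, maximum likelihood is optimal (Jagannath et al., 2020). For two degrees, Sarao Mannelli et al. (2019) study its gap to the Bayes estimator.

Several ideas in our proofs come from spin glass theory:

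- Uniform concentration on bands, and the TAP free energy inside the sphere, are from Subag (2018).
- The link between TAP optimizers and posterior means is developed by Fan et al. (2021).
- Our critical point count is the topological trivialization computation (Fyodorov & Le Doussal, 2014; Belius et al., 2022).
- Planted models are analyzed on bands by Huang & Sellke (2023), and around a TAP solution by Huang et al. (2024).
- The transfer of exponentially unlikely events between planted and null models goes back to Achlioptas & Coja-Oghlan (2008).

These works concern maxima and partition functions. The new step here is to solve the min–max problem over geodesic balls.

## 3 RSAM Attains the Bayes Risk

### 3.1 Formulations and notations

Let $N=d+1$ and let $\mathbb S$ be the unit sphere of $\mathbb R^N$, the Stiefel manifold with one column. Fix a kernel
$$\kappa(t)=\sum_{p=1}^P\kappa_pt^p,\qquad \kappa_p\ge0,\quad \kappa_P>0,\quad P\ge2 .$$
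The map $\Phi(x)=(\sqrt{\kappa_p}\,x^{\otimes p})_{p\le P}\in\mathbb R^k$ satisfies $\langle\Phi(x),\Phi(x')\rangle=\kappa(\langle x,x'\rangle)$. The set $\mathcal M=\Phi(\mathbb S)$ is a $d$-dimensional manifold in dimension $k\asymp d^P$, and its induced metric is a multiple of the round one. We use $\theta\in\mathbb S$ as its parameter. If $\kappa$ is even, $\pm\theta$ give the same point.

A target $v$ is drawn uniformly from $\mathbb S$. The training set $\mathcal S$ consists of $z_i=\Phi(v)+g_i$ for $i\le n$, with independent $g_i\sim\mathcal N(0,I_k)$. The training loss and the excess test loss are
$$\mathcal L_{\mathcal S}(\theta)=\frac1{2n}\sum_{i=1}^n\|\Phi(\theta)-z_i\|^2,\qquad 
\mathcal E(\theta)=\mathcal L_{\mathcal D}(\theta)-\mathcal L_{\mathcal D}(v)=\kappa(1)-\kappa(\langle\theta,v\rangle),$$
where $\mathcal L_{\mathcal D}$ is the expected loss on a fresh observation. For $0\le\rho<\pi/2$, the RSAM objective is
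$$\mathcal L^\rho_{\mathcal S}(\theta)=\max_{x\in\mathcal B_\theta(\rho)}\mathcal L_{\mathcal S}(x),\qquad \mathcal B_\theta(\rho)=\{x\in\mathbb S:\langle x,\theta\rangle\ge\cos\rho\}.$$
This geodesic ball is the neighborhood of Truong et al. (2023): it is the image of the tangent ball of radius $\tan\rho$ under the QR retraction.

We let $N\to\infty$ with $n/N\to\alpha\in(0,\infty)$. Limits of random quantities, and $o(1)$ terms, are in probability. A *learner* is a sequence of possibly randomized maps $\mathcal S\mapsto\hat\theta\in\mathbb S$. It may know $\kappa$ and use unlimited computation. Define
$$\xi=\alpha\kappa,\qquad \psi(t)=\xi(t)+t+\log(1-t).$$

**Standing assumption.** The function $\psi$ has a unique maximizer $q$ on $[0,1)$, and $q>0$.

Uniqueness holds wherever the convex function $\alpha\mapsto\max\psi$ is differentiable, hence outside a countable set. Positivity holds above a threshold in $\alpha$, which is zero if $\kappa_1>0$. Maximality gives
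$$(1-q)\xi'(q)=q,\qquad (1-q)^2\xi''(q)\le1. \tag{1}$$

### 3.2 Theory development

Set
$$\rho_*=\arccos\sqrt q,\qquad \mathcal E_*=\kappa(1)-\kappa(\sqrt q),\qquad J(\mu)=\tfrac12\big[\psi(q)-\psi(|\mu|)\big]+\xi(|\mu|)-\xi(\mu).$$
The function $J$ is nonnegative. It vanishes only at $q$, and also at $-q$ when $\kappa$ is even. All proofs are in Appendix A.1.

**Theorem 1.**

*(i) Every learner satisfies $|\langle\hat\theta,v\rangle|\le\sqrt q+o(1)$, and hence $\mathcal E(\hat\theta)\ge\mathcal E_*-o(1)$.*

*(ii) For every learner,*
$$\mathcal E(\hat\theta)\to\mathcal E_*\quad\Longleftrightarrow\quad \mathcal L_{\mathcal S}^{\rho_*}(\hat\theta)-\min_{\mathbb S}\mathcal L_{\mathcal S}^{\rho_*}\to0 .$$

*(iii) Uniformly over $\theta\in\mathbb S$,*
$$J\big(\sqrt q\,\langle\theta,v\rangle\big)\le\alpha\Big[\mathcal L_{\mathcal S}^{\rho_*}(\theta)-\min_{\mathbb S}\mathcal L_{\mathcal S}^{\rho_*}\Big]+o(1).$$

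Part (i) is the information-theoretic limit, and part (ii) is our main result. Part (iii) is a sharpness-based generalization bound that is exact at the minimizer.

**Remark 1.** By (1), $\tan^2\rho_*=1/(\alpha\kappa'(q))\approx d/(n\kappa'(q))$. Thus the intrinsic scale $\sqrt{d/n}$ determines the correct radius. This radius equals the angular error of an optimal learner, so the target lies asymptotically on the boundary of the RSAM ball.

### 3.3 Solving the min–max problem

Let $\bar z$ be the sample mean. For $x\in\mathbb R^N$ and $\theta\in\mathbb S$, put
$$H(x)=\alpha\langle\Phi(x),\bar z\rangle,\qquad H^\rho(\theta)=\min_{\mathcal B_\theta(\rho)}H .$$
On $\mathbb S$, $\alpha\mathcal L_{\mathcal S}$ is a constant minus $H$. So RSAM maximizes $H^\rho$.

A *mixture* is a polynomial $\nu$ with nonnegative coefficients and $\nu(0)=0$. Its ground state energy is
$$G(\nu)=\inf_{L,\zeta}\ \frac12\left[\nu'(1)L+\int_0^1\nu'(t)\zeta(t)\,dt+\int_0^1\frac{dt}{L+\int_t^1\zeta}\right], \tag{2}$$
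where $L>0$ and $\zeta\ge0$ is nondecreasing and integrable on $[0,1)$. For $s\in(0,1]$, define the mixture
$$\xi_s(t)=\xi\big(s+(1-s)t\big)-\xi(s)-(1-s)\xi'(s)\,t .$$

The first proposition says that no point of the manifold can be flatter than a deterministic level.

**Proposition 1.** *Fix $\rho\in[0,\pi/2)$ and let $s=\cos^2\rho$. Uniformly over $\theta\in\mathbb S$,*
$$H^\rho(\theta)\le H(\sqrt s\,\theta)-G(\xi_s)+o(1).$$

The second says that at radius $\rho_*$ this level is attained where the right side is largest.

**Proposition 2.** *We have $\max_{\mathbb S}H^{\rho_*}\to\xi(q)+q-G(\xi_q)$. There are random points $\tilde\theta\in\mathbb S$ attaining this limit such that*
$$\|\operatorname{grad}H(\tilde\theta)\|^2\to D:=\xi'(1)-\xi'(\sqrt q)^2/\xi'(q).$$

The point $\Phi(\sqrt s\,\theta)$ is asymptotically the barycenter in $\mathbb R^k$ of the boundary of the ball. Because $\mathcal M$ is curved, it lies off $\mathcal M$. At the optimum, the worst case over the ball equals the value at this barycenter up to a constant. In effect, RSAM multiplies the degree-$p$ part of the data by $\cos^p\rho$, and the weights $q^{p/2}$ are the right ones.

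## 4 Applications to Supervised Learning

### 4.1 Classification with constrained weights

Let $y=\pm1$ be a uniform label and let the input be $x=y\Phi(v)+g$. Train the classifier $\operatorname{sign}\langle\Phi(\theta),x\rangle$ with the linear margin loss $-y\langle\Phi(\theta),x\rangle$. With $z=yx$, this is our model up to an additive constant in the loss. The test error is a strictly decreasing function of $\kappa(\langle\theta,v\rangle)$. Hence RSAM at radius $\rho_*$ has the least limiting test error among all learners with weights in $\mathcal M$.

### 4.2 A neuron with a normalized filter

Let $\sigma$ be a polynomial activation with normalized Hermite coefficients $\sqrt{\kappa_p}$. The neurons $\sigma(\langle\theta,\cdot\rangle)$ in Gaussian $L^2$ have kernel $\kappa$. Our model is therefore the white-noise form of regression with a teacher neuron, and $2\mathcal E$ is the mean squared prediction error.

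## 5 Exact Ablation Studies

If $\kappa$ is a monomial, ERM is already optimal. In this section **$\kappa$ is not a monomial**.

### 5.1 SAM vs. RSAM

*Ambient SAM* minimizes over $\theta\in\mathbb S$ the largest empirical square loss at $\Phi(\theta)+\epsilon$, where $\epsilon\in\mathbb R^k$ and $\|\epsilon\|\le r$. *Tangent SAM* also requires $\epsilon$ to be tangent to $\mathcal M$ at $\Phi(\theta)$, and applies no retraction.

**Theorem 2.** *There is $\eta=\eta(\kappa,\alpha)>0$ such that every learner with $\|\operatorname{grad}\mathcal L_{\mathcal S}(\hat\theta)\|\to0$ satisfies*
$$\mathcal E(\hat\theta)\ge\mathcal E_*+\eta-o(1).$$
*This applies to the exact minimizers of ERM, ambient SAM and tangent SAM, for every $r$. Every optimal learner instead satisfies $\|\operatorname{grad}\mathcal L_{\mathcal S}(\hat\theta)\|\to\sqrt D/\alpha>0$.*

In particular, choosing the flattest local minimum is suboptimal for every definition of flatness.

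### 5.2 Choice of the radius

**Theorem 3.** *Suppose that $P=2$, or that $\alpha$ exceeds a constant depending only on $\kappa$. Let $\cos\rho\ge\min\{1-1/P,\sqrt q\}$, and let $\omega_\rho$ be the largest solution in $(0,1)$ of*
$$\frac{\omega^2}{1-\omega^2}=\alpha\,\frac{\kappa'(\omega\cos\rho)^2}{\kappa'(\cos^2\rho)} . \tag{3}$$
*Every learner with $\mathcal L^\rho_{\mathcal S}(\hat\theta)-\min\mathcal L^\rho_{\mathcal S}\to0$ satisfies $\mathcal E(\hat\theta)\to\kappa(1)-\kappa(\omega_\rho)$. In this range of radii, the limit is strictly decreasing for $\rho\le\rho_*$ and strictly increasing for $\rho\ge\rho_*$.*

At $\rho=0$, (3) is the maximum-likelihood fixed point equation of Sarao Mannelli et al. (2019).

**Remark 2.** Take $\kappa(t)=\lambda t+t^2/2$ with $0<\lambda<1$. By (1) and (3), reaching correlation $\omega$ takes ERM
$$\frac{(1+\lambda)(\lambda+\omega^2)}{(\lambda+\omega)^2}$$
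times as many samples as RSAM at radius $\rho_*$. At $\omega=\lambda$ this factor is $(1+\lambda)^2/(4\lambda)$, which is unbounded as $\lambda\to0$.

## 6 Conclusion

In spiked mixed tensor models, the RSAM objective at the right radius exactly characterizes optimal generalization. Both the macroscopic radius and the curved neighborhood are needed for this. Our results are asymptotic and concern the exact objective. We make no claim about the iterates of the one-step RSAM algorithm; by Theorem 1, minimizing the objective is exactly as hard as optimal estimation. Stiefel manifolds with several columns, and regression with random inputs, remain open.

# A Appendix

## A.1 All Proofs

### A.1.1 Tools

For a mixture $\nu$, a *$\nu$-field* is a centered Gaussian polynomial $W_\nu$ on a Euclidean space of dimension $N-O(1)$, with covariance $\nu(\langle x,x'\rangle)/N$. Integrals over spheres use the uniform probability measure. An event is *exponentially likely* if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

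We take $n=\alpha N$. Then
$$H(x)=\xi(\langle x,v\rangle)+W(x),$$
where $W$ is a $\xi$-field independent of $v$, and the posterior of $v$ has density proportional to $e^{NH}$. If only $n/N\to\alpha$, then $H$ and $N^{-1}$ times the log-likelihood change by $o(1)$ in $C^1$ on the unit ball, which affects no argument. We treat $v$ as fixed until Section A.1.5.

We use the following known results.

**(T1)** There is $K=K(\nu)$ such that, with probability tending to one, $W_\nu$ and its first two derivatives have norm at most $K$ on the unit ball (Huang & Sellke, 2023, Proposition 2.12).

**(T2)** The maximum of a Gaussian process with pointwise variance at most $\sigma^2$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\sigma^2}$. When $\sigma^2=O(1/N)$, a bound on a maximum or minimum that holds with probability tending to one therefore becomes exponentially likely once it is relaxed by any $\varepsilon>0$.

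**(T3)** $\max_{\|x\|=1}W_\nu(x)\to G(\nu)$ (Chen & Sen, 2017, Theorem 1; their parameter $L$ is our $L+\int_0^1\zeta$).

**(T4)** For each $r\in[0,1)$,
$$\frac1N\log\int e^{NW_\nu}\le\frac12\Big[\nu(1)-\nu(r)+\frac r{1-r}+\log(1-r)\Big]+o(1).$$
This is the Crisanti–Sommers formula tested at a point mass (Talagrand, 2006; Chen, 2013).

**(T5)** Suppose $\nu'(0)=0$, and fix $j\in\mathbb N$ and $\varepsilon>0$. With probability tending to one, there are $j$ unit vectors whose pairwise inner products are at most $1/j$ in absolute value and at each of which $W_\nu\ge G(\nu)-\varepsilon$ (Huang & Sellke, 2023, Corollary 1.7 and Remark 1.8).

Taking $\zeta=0$ in (2) gives $G(\nu)\le\sqrt{\nu'(1)}$. Also, $\int_0^1\nu'\zeta=\int_{[0,1)}(\nu(1)-\nu(t))\,d\zeta(t)$, where $d\zeta$ includes an atom of mass $\zeta(0)$ at zero. Hence
$$\nu(1)-\nu(t)\le\tilde\nu(1)-\tilde\nu(t)\ \text{ on }[0,1]\quad\Longrightarrow\quad G(\nu)\le G(\tilde\nu), \tag{4}$$
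because the hypothesis also gives $\nu'(1)\le\tilde\nu'(1)$.

We often restrict a field to a latitude. For a fixed unit vector $u$ and $y\in u^\perp$, the process $W_\nu(\mu u+\sqrt\Delta\,y)$ equals $W_\nu(\mu u)=o(1)$ plus a field with mixture
$$\nu(\mu^2+\Delta t)-\nu(\mu^2). \tag{5}$$
By (T1) and a finite grid, a bound proved on each fixed latitude, with a continuous right side, holds uniformly over latitudes.

**The residual field.** Fix $m=\sqrt s\,\theta$, where $\theta\in\mathbb S$ and $s=\cos^2\rho$. For $x\in\mathbb R^N$, write
$$a=\langle x,m\rangle,\qquad b=\langle x,v\rangle,\qquad x_\parallel=(a/s)m,\qquad x_\perp=x-x_\parallel,$$
and define
$$V_m(x)=W(x)-W(x_\parallel)-\frac{\xi'(a)}{\xi'(s)}\langle\nabla W(m),x_\perp\rangle .$$
Since $N\operatorname{Cov}(W(x),\nabla W(m))=\xi'(a)x$, this is the residual of $W$ after regression on $W|_{\mathbb Rm}$ and $\nabla W(m)$. It is independent of both. Its covariance is $C_m/N$, where
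$$C_m(x,x')=\xi(\langle x,x'\rangle)-\xi(aa'/s)-\frac{\xi'(a)\xi'(a')}{\xi'(s)}\langle x_\perp,x'_\perp\rangle . \tag{6}$$
The boundary of $\mathcal B_\theta(\rho)$ consists of the points $m+\sqrt{1-s}\,\tau$ with $\tau$ a unit vector in $m^\perp$. As a function of $\tau$, $V_m$ is a $\xi_s$-field there.

### A.1.2 Proof of Proposition 1

We use Subag's device of averaging over nearly orthogonal points. Fix $\varepsilon\in(0,1)$ and $j\in\mathbb N$. For fixed $\theta$, let
$$X_\theta=\min\ \frac1j\sum_{i=1}^jV_m\big(m+\sqrt{1-s}\,\tau_i\big),$$
where the minimum is over unit vectors $\tau_i\in m^\perp$ with $|\langle\tau_i,\tau_l\rangle|\le1/j$ for $i\ne l$.

Since $\xi_s'(0)=0$, applying (T3) and (T5) to $-V_m$ gives $X_\theta\to-G(\xi_s)$. Each average has variance at most $[\xi_s(1)/j+\xi_s(1/j)]/N\le2\xi(1)/(jN)$. By (T2), for large $N$,
$$\mathbb P\big(X_\theta>-G(\xi_s)+\varepsilon\big)\le2\exp\Big(-\frac{jN\varepsilon^2}{16\,\xi(1)}\Big).$$
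For large $j$, this allows a union bound over an $\varepsilon$-net of $\mathbb S$ with at most $(3/\varepsilon)^N$ points.

By (T1), we may assume that $\xi'(1)$, $\|\nabla W\|$ and $\|\nabla H\|$ are at most a constant $K$ on the unit ball. The definition of $V_m$ gives
$$H(m+\sqrt{1-s}\,\tau)\le H(m)+K|\langle\tau,v\rangle|+|\langle\tau,\nabla W(m)\rangle|+V_m(m+\sqrt{1-s}\,\tau).$$
The Gram matrix of the $\tau_i$ has norm at most 2, so $j^{-1}\sum_i|\langle\tau_i,w\rangle|\le\sqrt{2/j}\,\|w\|$ for every $w$. Averaging over a minimizing tuple shows that, at every net point,
$$H^\rho(\theta)\le H(\sqrt s\,\theta)+2K\sqrt{2/j}-G(\xi_s)+\varepsilon .$$
Both sides are $K$-Lipschitz in $\theta$. For $H^\rho$, this holds because the plane rotation taking $\theta$ to $\theta'$ moves each unit vector by at most $\|\theta-\theta'\|$. So the bound extends to $\mathbb S$ with an extra error $2K\varepsilon$. Let $j\to\infty$ and then $\varepsilon\to0$. ∎

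### A.1.3 Four lemmas

The first lemma shows that the residual field is no worse inside the ball than on its boundary.

**Lemma 1.** *For fixed $m=\sqrt s\,\theta$ and $\varepsilon>0$, the event $\min_{\mathcal B_\theta(\rho)}V_m\ge-G(\xi_s)-\varepsilon$ is exponentially likely.*

*Proof.* Let $r\in[s,1]$. By (6), on the latitude $\langle x,\theta\rangle=\sqrt r$ the process $V_m$ is a field with mixture
$$\nu(t)=\xi(r+(1-r)t)-\xi(r)-(1-r)t\,\frac{\xi'(\sqrt{rs})^2}{\xi'(s)} .$$
Its linear coefficient is nonnegative by Cauchy–Schwarz.

The function $\phi(y)=\xi(1)-\xi(1-y)-y\xi'(s)$ is nondecreasing on $[0,1-s]$. Since $\xi'(\sqrt{rs})\ge\xi'(s)$, for $t\in[0,1]$ we have
$$\nu(1)-\nu(t)\le\phi\big((1-r)(1-t)\big)\le\phi\big((1-s)(1-t)\big)=\xi_s(1)-\xi_s(t).$$
So $G(\nu)\le G(\xi_s)$ by (4). By (T1), $V_m$ has bounded Lipschitz constant with probability tending to one. Apply (T3) on a finite grid of latitudes, and then (T2). ∎

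The next lemma describes the whole landscape as seen from a constrained maximizer.

**Lemma 2.** *Fix $s\in(0,1]$ and $\mu$ with $\Delta=s-\mu^2>0$. Put $A=\Delta\xi'(s)$ and $B=\Delta^2\xi''(s)$, and assume $B\le A$. Let $\hat m$ maximize $W$ on $\Sigma=\{m:\|m\|^2=s,\ \langle m,v\rangle=\mu\}$.*

*(a) With $a=\langle x,\hat m\rangle$, and in $C^1$ on the unit ball,*
$$W(x)=A^{-1/2}\xi'(a)(a-\mu b)+V_{\hat m}(x)+o(1).$$

*(b) Let $\mathcal A_m$, $m\in\Sigma$, be jointly measurable events determined by $V_m$, with $\sup_m\mathbb P(\mathcal A_m)\le e^{-cN}$. Then $\mathbb P(\mathcal A_{\hat m})\to0$.*

*Proof.* **Local law.** Parametrize $\Sigma$ by $m=\mu v+\sqrt\Delta\,y$, with $y$ on the unit sphere of $v^\perp$. At a fixed $y$, the Riemannian gradient of $W$ is $g\sim\mathcal N(0,\frac AN I_{N-2})$. The Riemannian Hessian is $\sqrt B\,M-TI$, where
$$T=\langle m-\mu v,\nabla W(m)\rangle\sim\mathcal N\big(0,(A+B)/N\big).$$
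Here $B>0$, and $M$ is a GOE matrix of size $N-2$ with off-diagonal variance $1/N$. The matrix $M$ is determined by $V_m$.

Let $u=v_\perp/\|v_\perp\|$ and
$$Y(x)=W(x_\parallel)+\frac{\xi'(a)}{\xi'(s)}\langle\nabla W(m),u\rangle\langle u,x\rangle .$$
The objects $V_m$, $Y$ and $g$ are independent, $T$ is determined by $Y$, and $W=V_m+Y$ when $g=0$. Moreover,
$$\mathbb E[Y(x)\mid T]=\mathbb E[W(x)\mid T]=\frac{T}{A+B}\,\xi'(a)(a-\mu b).$$
The difference $Y-\mathbb E[Y\mid T]$ is independent of $T$. It is a polynomial of bounded degree in $a$ and $\langle u,x\rangle$, whose coefficients are centered Gaussians of variance $O(1/N)$.

Fix $0<\varepsilon<\sqrt B$. Let $\mathcal F_m$ be the union of the three events
$$\mathcal A_m,\qquad \|Y-\mathbb E[Y\mid T]\|_{C^1}>\varepsilon,\qquad \sqrt B\,\lambda_{\max}(M)<2\sqrt B-\varepsilon/2 .$$
It is independent of $(g,T)$ and has probability at most $e^{-cN}$, after decreasing $c$. Put
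$$t_*=(A+B)/\sqrt A,\qquad I_\varepsilon=\{t\ge2\sqrt B-\varepsilon/2:\ |t-t_*|\ge\varepsilon\}.$$
A local maximum at which $\mathcal F_m$ fails has $T\ge2\sqrt B-\varepsilon/2$. If also $T\notin I_\varepsilon$, then $|T-t_*|<\varepsilon$, and (a) holds there with error $O(\varepsilon)$. It therefore suffices to show that the expected number of critical points at which $\mathcal F_m$ occurs or $T\in I_\varepsilon$ tends to zero.

**The determinant.** Let $\Omega(t)=\int\log|x-t|\,\mathrm{sc}(dx)$, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$. This function is even. It equals $t^2/4-1/2$ on $[0,2]$, and it equals $\log z+1/(2z^2)$ at $t=z+1/z$ for $z\ge1$. Uniformly in $t\in\mathbb R$,
$$\big(\mathbb E\det(M-tI)^2\big)^{1/2}\le e^{N\Omega(t)+o(N)}. \tag{7}$$
Indeed, $\log|\det(M-tI)|\le\sum_i\log\max(|\lambda_i-t|,\delta)$. By Hoffman–Wielandt, this sum is a $(\sqrt2/\delta)$-Lipschitz function of independent standard Gaussians. Its mean is at most $N(\Omega(t)+\delta)+o(N)$ uniformly in $t$, because the mean spectral measure converges to $\mathrm{sc}$ in Wasserstein distance and $\mathrm{sc}$ has density at most $1/\pi$. Gaussian concentration, followed by $\delta\to0$, gives (7).

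**The count.** The area of the unit sphere of $v^\perp$, times the density of $g$ at zero, is $(e/A)^{N/2}e^{o(N)}$. Apply the Kac–Rice formula (Adler & Taylor, 2007), condition on $T$, and use Cauchy–Schwarz with (7). The expected number in question is at most
$$e^{o(N)}\int_{\mathbb R}e^{N\Theta(t)}\big(e^{-cN/2}+\mathbf 1_{I_\varepsilon}(t)\big)\,dt,$$
where
$$\Theta(t)=\frac12+\frac12\log\frac BA-\frac{t^2}{2(A+B)}+\Omega\Big(\frac t{\sqrt B}\Big).$$
The function $\Theta$ is even and tends to $-\infty$ quadratically. Its derivative is
$$\Theta'(t)=\begin{cases}t\Big(\dfrac1{2B}-\dfrac1{A+B}\Big),&0\le t\le2\sqrt B,\\[2mm] \dfrac{A-Bz^2}{\sqrt B\,z\,(A+B)},&t=\sqrt B\,(z+1/z),\ z\ge1.\end{cases}$$
The point $t_*$ corresponds to $z=\sqrt{A/B}$, and substitution gives $\Theta(t_*)=0$. Thus $\Theta\le0$, and $\Theta$ is strictly decreasing beyond $t_*$.

If $B<A$, then $\Theta$ is strictly increasing on $[0,t_*]$. If $B=A$, then $t_*=2\sqrt B$ and $I_\varepsilon=[t_*+\varepsilon,\infty)$. In both cases $\sup_{I_\varepsilon}\Theta<0$, so the expected number tends to zero. ∎

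The third lemma is a standard application of the replica-symmetric bound on latitudes; compare Huang & Sellke (2023, Section 3.1). Write $\psi_\nu(t)=\nu(t)+t+\log(1-t)$.

**Lemma 3.** *For a mixture $\nu$, a fixed unit vector $u$ and $r_0\in[0,1)$,*
$$\frac1N\log\int_{|\langle x,u\rangle|\ge r_0}e^{N[\nu(\langle x,u\rangle)+W_\nu(x)]}\,dx\le\frac12\nu(1)+\frac12\sup_{[r_0,1)}\psi_\nu+o(1).$$

*Proof.* On the latitude $\langle x,u\rangle=\mu$, apply (T4) to the mixture (5), with $\Delta=1-\mu^2$ and $r=|\mu|/(1+|\mu|)$. Since $\mu^2+\Delta r=|\mu|$, the average of $e^{NW_\nu}$ on this latitude has exponential rate at most
$$\tfrac12\big[\nu(1)-\nu(|\mu|)+|\mu|-\log(1+|\mu|)\big].$$
The density of $\langle x,u\rangle$ contributes $\frac12\log(1-\mu^2)$, and the signal contributes at most $\nu(|\mu|)$. These three terms sum to $\frac12[\nu(1)+\psi_\nu(|\mu|)]$. Integrate over $\mu$. ∎

The last lemma locates the large values of $H$ on an inner sphere.

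**Lemma 4.** *Fix $s\in(0,1]$. Uniformly over $\|m\|^2=s$, with $\mu=\langle m,v\rangle$,*
$$H(m)\le\xi(\mu)+\sqrt{(s-\mu^2)\xi'(s)}+o(1). \tag{8}$$
*For $s=q$, also uniformly,*
$$H(m)\le\xi(q)+q-J(\mu)+o(1). \tag{9}$$

*Proof.* Put $\Delta=s-\mu^2$ and $\nu(t)=\xi(\mu^2+\Delta t)-\xi(\mu^2)$. By (T3), the maximum of $H$ on the latitude tends to $\xi(\mu)+G(\nu)$. The bound $G(\nu)\le\sqrt{\nu'(1)}$ gives (8). Since $\nu$ depends only on $\mu^2$, it suffices to prove (9) for $\mu\ge0$.

For $0\le\mu\le q$, take $L=(1-q)/\Delta$ and $\zeta(t)=\mathbf 1\{\mu^2+\Delta t\ge\mu\}$ in (2). Using (1),
$$2G(\nu)\le q+\xi(q)-\xi(\mu)+\int_{\mu^2}^q\frac{dr}{1-\max(r,\mu)}
=q+\xi(q)-\xi(\mu)+\mu+\log\frac{1-\mu}{1-q}.$$
This rearranges to (9).

For $q\le\mu\le\sqrt q$, consider
$$f(\mu)=\mu+\log\frac{1-\mu}{1-q}-\sqrt{\frac{q(q-\mu^2)}{1-q}} .$$
We have $f(q)=0$. The derivative $f'(\mu)$ has the sign of $q(1-\mu)^2-(1-q)(q-\mu^2)=(\mu-q)^2$, so $f\ge0$. With (1), the right side of (8) is then at most $\xi(q)+q-[\psi(q)-\psi(\mu)]+o(1)$. This implies (9). ∎

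### A.1.4 Proof of Proposition 2

Proposition 1 and (9) give, uniformly in $\theta$,
$$H^{\rho_*}(\theta)\le\xi(q)+q-G(\xi_q)-J\big(\sqrt q\,\langle\theta,v\rangle\big)+o(1). \tag{10}$$
It remains to construct a point attaining the upper bound. The difficulty is that the inner adversary might profit by moving away from the target. We show that at radius $\rho_*$ the target is too well hidden for this.

**Step 1: the landscape around the candidate.** Use Lemma 2 with $s=\mu=q$. By (1), $A=q^2$ and $B=q^2(1-q)^2\xi''(q)\le A$. For $m\in\Sigma$, we can write $v=m+\sqrt{1-q}\,u$ with $u$ a unit vector in $m^\perp$. By (6),
$$C_m(x,v)=\xi(b)-\xi(a)-\xi'(a)(b-a).$$
Define $\tilde V_m=V_m+C_m(\cdot,v)$. Lemma 2(a) becomes
$$H(x)=h(a)+\tilde V_{\hat m}(x)+o(1),\qquad h(a)=\xi(a)+\frac{1-q}{q}\,a\,\xi'(a), \tag{11}$$
in $C^1$. The function $h$ is increasing on $[0,1]$, and $h(q)=\xi(q)+q$.

**Step 2: removing the signal.** Fix $m=\sqrt q\,\theta\in\Sigma$ and $\varepsilon>0$. For a polynomial $f$, let
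$$Z(f)=\int\exp\Big(Nf\big(m+\sqrt{1-q}\,\tau\big)-\tfrac N2\xi_q(1)\Big)\,d\tau,$$
with $\tau$ ranging over the unit sphere of $m^\perp$. We claim that the following three events are exponentially likely:
$$Z(\tilde V_m)\ge e^{-\varepsilon N},\qquad 
\min_{\mathcal B_\theta(\rho_*)}\tilde V_m\ge-G(\xi_q)-2\varepsilon,\qquad 
\Big|\|\operatorname{grad}\tilde V_m(\theta)\|^2-D\Big|\le\varepsilon . \tag{12}$$

By rotation invariance, their probabilities do not depend on the orthonormal pair $(\theta,u)$. So we may take $u$ uniform on the unit sphere of $m^\perp$, independent of $V_m$. Let $\mathbb P_1$ be the resulting law of $\tilde V_m$, and let $\mathbb P_0$ be the law of $V_m$.

The shift $C_m(\cdot,v)$ is the covariance of $V_m(\cdot)$ with $NV_m(v)$, and the latter has variance $N\xi_q(1)$. The Gaussian shift formula, averaged over $u$, therefore gives
$$d\mathbb P_1/d\mathbb P_0=Z .$$
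In particular $\mathbb P_1(Z<e^{-\varepsilon N})\le e^{-\varepsilon N}$, which proves the first claim.

By (1) and the maximality of $q$,
$$\psi_{\xi_q}(t)=\psi\big(q+(1-q)t\big)-\psi(q)\le0\qquad(0\le t<1).$$
On the boundary of the ball, $\tilde V_m$ is a $\xi_q$-field plus $\xi_q(\langle\tau,u\rangle)$. Lemma 3 thus gives $N^{-1}\log Z\le o(1)$ under $\mathbb P_1$.

Let $\mathcal A$ be the event that the minimum over the ball is below $-G(\xi_q)-\varepsilon$. Lemma 1 gives $\mathbb P_0(\mathcal A)\le e^{-cN}$, so
$$\mathbb P_1(\mathcal A)\le\mathbb P_1\big(Z>e^{cN/2}\big)+e^{cN/2}\,\mathbb P_0(\mathcal A)\to0 .$$
For fixed $u$ the field $\tilde V_m$ is Gaussian, so (T2) proves the second claim.

At $x=\theta$ we have $a=b=\sqrt q$, so $C_m(\cdot,v)$ has zero gradient there. By (6), $\operatorname{grad}V_m(\theta)\sim\mathcal N(0,\frac DN I_{N-1})$. This proves the third claim.

**Step 3: conclusion.** By Lemma 2(b), the events (12) hold at $\hat m$ with probability tending to one. Put $\tilde\theta=\hat m/\sqrt q$. On $\mathcal B_{\tilde\theta}(\rho_*)$ we have $a\ge q$, so (11) gives
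$$H^{\rho_*}(\tilde\theta)\ge\xi(q)+q-G(\xi_q)-o(1).$$
This matches (10). The term $h(a)$ has zero Riemannian gradient at $\tilde\theta$, so $\|\operatorname{grad}H(\tilde\theta)\|^2\to D$. ∎

We record one more consequence. By (11) and (12), the average of $e^{NH}$ over the latitude $\langle x,\tilde\theta\rangle=\sqrt q$ has exponential rate at least $h(q)+\xi_q(1)/2$. By (T1), latitudes within distance $\delta$ satisfy the same bound up to $O(\delta)$. Their union has measure at least $\exp\big(\frac N2\log(1-q)-o(N)\big)$. Since $\xi_q(1)=\xi(1)-\xi(q)-q$, letting $\delta\to0$ gives
$$\frac1N\log\int_{\mathbb S}e^{NH}\ge\frac12\big[\xi(1)+\psi(q)\big]-o(1). \tag{13}$$

### A.1.5 Proof of Theorem 1

**Part (iii)** follows from (10) and Proposition 2.

**Part (i).** Let $\pi$ be the posterior of $v$. Fix $q<q'<r^2<1$ with $r>0$. By Lemma 3 and (13), $\pi\{x:|\langle x,v\rangle|\ge q'\}\to0$. Given the data, $v$ has law $\pi$. Therefore
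$$\mathbb E\,\pi^{\otimes2}\{(x,x'):\langle x,x'\rangle\ge q'\}\to0 .$$
For a learner $\hat\theta$, let $\mathcal C=\{x:\langle x,\hat\theta\rangle\ge r\}$. Then
$$r^2\pi(\mathcal C)^2\le\Big\|\int_{\mathcal C}x\,d\pi\Big\|^2\le q'\pi(\mathcal C)^2+\pi^{\otimes2}\{\langle x,x'\rangle\ge q'\}.$$
It follows that $\mathbb P(\langle\hat\theta,v\rangle\ge r)=\mathbb E\,\pi(\mathcal C)\to0$. The same applies to $-\hat\theta$. The bound on $\mathcal E$ follows because $\kappa(t)\le\kappa(|t|)$ and $\kappa$ is increasing on $[0,1]$.

**Part (ii), sufficiency.** If the objective gap tends to zero, then (iii) gives $J(\sqrt q\langle\hat\theta,v\rangle)\to0$. Hence $\langle\hat\theta,v\rangle\to\sqrt q$, up to sign when $\kappa$ is even. So $\mathcal E(\hat\theta)\to\mathcal E_*$.

**Part (ii), necessity.** The point $\tilde\theta$ depends on $v$, so we first replace it by a learner. By Proposition 2, there is a deterministic $\varepsilon_N\to0$ such that the open set
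$$\Big\{\theta:\ H^{\rho_*}(\theta)>\max H^{\rho_*}-\varepsilon_N,\quad \big|\|\operatorname{grad}H(\theta)\|^2-D\big|<\varepsilon_N\Big\}$$
is nonempty with probability tending to one. This set depends only on the data. Let $\theta^\circ$ be the first point of a fixed dense sequence that lies in it, or a fixed point if it is empty. Then $\theta^\circ$ is a learner. By sufficiency, $\langle\theta^\circ,v\rangle\to\sqrt q$, up to sign when $\kappa$ is even.

Write an arbitrary learner as $\hat\theta=\lambda\theta^\circ+\sqrt{1-\lambda^2}\,w$, where $w$ is a learner orthogonal to $\theta^\circ$. For fixed $t>0$, apply (i) to the two learners $(\theta^\circ\pm tw)/\sqrt{1+t^2}$. This gives
$$|\langle\theta^\circ,v\rangle|+t\,|\langle w,v\rangle|\le\sqrt{q(1+t^2)}+o(1).$$
Hence $|\langle w,v\rangle|\le t/2+o(1)$. Since $t$ is arbitrary, $\langle w,v\rangle\to0$. Every learner therefore satisfies
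$$\mathcal E(\hat\theta)=\kappa(1)-\kappa\big(\sqrt q\,\langle\hat\theta,\theta^\circ\rangle\big)+o(1). \tag{14}$$

Let $\operatorname{dist}(\theta,\theta')$ denote $\|\theta-\theta'\|$, minimized over the sign of $\theta'$ when $\kappa$ is even. If $\mathcal E(\hat\theta)\to\mathcal E_*$, then (14) forces $\operatorname{dist}(\hat\theta,\theta^\circ)\to0$. With probability tending to one, $H^{\rho_*}$ is $K$-Lipschitz for this distance. So the objective gap of $\hat\theta$ tends to zero. ∎

### A.1.6 Proof of Theorem 2

Since $\kappa$ is not a monomial and $0<q<1$, the Cauchy–Schwarz inequality $\xi'(\sqrt q)^2\le\xi'(q)\xi'(1)$ is strict. Thus $D>0$.

By (T1), with probability tending to one, $\|\operatorname{grad}H\|$ is $K'$-Lipschitz for $\operatorname{dist}$, where $K'$ is a constant. An optimal learner has $\operatorname{dist}(\hat\theta,\theta^\circ)\to0$, which gives the last assertion of the theorem.

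If instead $\|\operatorname{grad}H(\hat\theta)\|\to0$, then $\operatorname{dist}(\hat\theta,\theta^\circ)\ge\sqrt D/K'-o(1)$. So $\langle\hat\theta,\theta^\circ\rangle$ stays away from $1$, and also from $-1$ when $\kappa$ is even. These are the only maximizers of $\lambda\mapsto\kappa(\sqrt q\,\lambda)$ on $[-1,1]$. Now (14) gives the gap $\eta$.

Finally, let $R=\Phi(\theta)-\bar z$, and let $\Pi$ be the projection onto the tangent space of $\mathcal M$ at $\Phi(\theta)$. Up to additive constants, the ERM, ambient and tangent objectives are
$$\tfrac12\|R\|^2,\qquad \tfrac12\big(\|R\|+r\big)^2,\qquad \tfrac12\|R\|^2+r\|\Pi R\| .$$
Every minimizer of the first has $\Pi R=0$. Hence all three have the same minimizers, and these are stationary points of $\mathcal L_{\mathcal S}$. ∎

### A.1.7 Proof of Theorem 3

Put $\gamma=\cos\rho$, $s=\gamma^2$ and
$$F_\gamma(\omega)=\xi(\gamma\omega)+\gamma\sqrt{(1-\omega^2)\,\xi'(\gamma^2)} .$$
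Proposition 1 and (8) give, uniformly in $\theta$,
$$H^\rho(\theta)\le F_\gamma(\langle\theta,v\rangle)-G(\xi_s)+o(1). \tag{15}$$

**Step 1: the maximizer of $F_\gamma$.** The function $\beta(t)=t\xi''(t)/\xi'(t)$ takes values in $[0,P-1]$. It is strictly increasing for $t>0$, since $t\beta'(t)$ is the variance of $p$ under weights proportional to $p\kappa_pt^{p-1}$. On $(0,1)$, $F'_\gamma(\omega)$ has the sign of
$$\Gamma(\gamma,\omega)=\log\frac{(1-\omega^2)\,\xi'(\gamma\omega)^2}{\omega^2\,\xi'(\gamma^2)} .$$
Direct differentiation gives
$$\omega\,\partial_\omega\Gamma=2\beta(\gamma\omega)-\frac2{1-\omega^2},\qquad 
\gamma\,\partial_\gamma\Gamma=2\big[\beta(\gamma\omega)-\beta(\gamma^2)\big]. \tag{16}$$
So $\partial_\omega\Gamma<0$ on the interval $\mathcal R=\{\omega\in(0,1):(P-1)(1-\omega^2)<1\}$.

We check that $\mathcal R$ contains $\sqrt q$ and every maximizer of $F_\gamma$ on $[0,1]$. The endpoint $1$ is never a maximizer, since $F_\gamma'(1^-)=-\infty$.

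- If $P=2$, then $\mathcal R=(0,1)$, and $F_\gamma'(0)>0$ because $\kappa_1>0$.
- If $P\ge3$, then as $\alpha\to\infty$ we have $q\to1$ and $F_\gamma(\omega)/\alpha\to\kappa(\gamma\omega)$ uniformly. So the maximizers tend to $1$, uniformly over $\gamma\ge1-1/P$.

Thus the maximizer is the unique zero of $\Gamma(\gamma,\cdot)$ in $\mathcal R$, namely $\omega=\omega_\rho$. On $[-1,1]$, the only other maximizer is $-\omega_\rho$, when $\kappa$ is even.

**Step 2: monotonicity.** By (16) and the implicit function theorem, $d\omega/d\gamma$ has the sign of $\omega-\gamma$. Also by (16), $\gamma\mapsto\Gamma(\gamma,\gamma)$ is strictly decreasing on $\mathcal R$. It vanishes at $\sqrt q$ by (1). So $\omega=\gamma$ holds exactly when $\gamma=\sqrt q$, and there $d(\omega-\gamma)/d\gamma=-1$.

Consequently $\omega>\gamma$ for $\gamma<\sqrt q$, and $\omega<\gamma$ for $\gamma>\sqrt q$. This proves the stated monotonicity. It also shows that $\omega/\gamma\le P/(P-1)$ throughout the allowed range.

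**Step 3: attaining (15).** Apply Lemma 2 with $\mu=\gamma\omega$. This is permitted because $B/A=(1-\omega^2)\beta(s)<1$. It gives
$$H(x)=f(a,b)+V_{\hat m}(x)+o(1),\qquad f(a,b)=\xi(b)+A^{-1/2}\xi'(a)(a-\mu b).$$
On $\mathcal B_{\hat m/\gamma}(\rho)$ we have $a\ge s$. For every such $a$, $\mu b/a\le\omega/\gamma\le P/(P-1)$. Hence
$$\partial_af=A^{-1/2}\xi'(a)\big[1+\beta(a)(1-\mu b/a)\big]\ge0,$$
and so $f(a,b)\ge f(s,b)$. Equation (3) gives $\partial_bf(s,b)=\xi'(b)-\xi'(\mu)$.

If $P=2$, then $\xi$ is convex on $\mathbb R$. If $P\ge3$ and $\alpha$ is large, then $\rho+\arccos\omega\le\pi/2$. In that case $b\ge0$ on the ball, and $\xi$ is convex on $[0,1]$. In both cases,
$$f(s,b)\ge f(s,\mu)=\xi(\mu)+\sqrt A=F_\gamma(\omega_\rho).$$
Lemmas 1 and 2(b) now give $\max H^\rho\ge F_\gamma(\omega_\rho)-G(\xi_s)-o(1)$.

Comparing with (15), every learner whose objective gap tends to zero satisfies $F_\gamma(\langle\hat\theta,v\rangle)\to\max F_\gamma$. By Step 1, $\kappa(\langle\hat\theta,v\rangle)\to\kappa(\omega_\rho)$. ∎
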